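\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algpseudocode,enumitem}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\ind}{\mathbf 1}
\newcommand{\trans}{^{\mathsf T}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\inte}{int}
\title{Exact post-pruning inference for interaction trees\\ when the arm variances are unknown}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Nakamura (2026) gave exact conditional inference for the splits of a pruned generalized least-squares interaction tree when the outcome covariance is known. We give exact inference when neither the arm variances nor their ratio is known. Under Gaussian sampling with pure-error degrees of freedom in each arm, we construct a randomized pivot that is exactly uniform given the selected tree, at every sample size and for all nuisance parameters. The tree is grown on all the data without added noise, and it may use estimated weights and a cross-validated penalty. Further variance groups are allowed. If the mean model is only approximate, a simpler version has an explicit finite-sample error bound. Some restriction on the mean of each arm is necessary for exact tests to be consistent. Exactness has no first-order cost. For regular designs with estimated weights, a fixed penalty and a search over all midpoints, the confidence set is with high probability a truncated-normal interval. Its defining distribution function approaches that of the sign-conditioned known-variance procedure at a polynomial rate, uniformly in the null value. At splits with a nearby competing cut point, the same holds without conditioning on signs.
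\end{abstract}

\section{Introduction}
A randomized controlled trial (RCT) is often searched for groups of patients who respond differently to treatment. Interaction trees carry out this search by recursive partitioning and return rules that clinicians can read \citep{Su2009}. The reported splits are those whose interactions looked largest in the data, so ordinary tests overstate the evidence for them.

Conditioning on the outcome of the search corrects this \citep{Fithian2014,Lee2016}. \citet{Neufeld2022} developed the approach for regression trees. \citet{Nakamura2026} developed it for covariate-adjusted generalized least-squares (GLS) interaction trees with additive pruning. Theorem~2 of that paper gives an exact truncated-normal pivot for a retained split, and its Theorem~3 shows that the pivot is also exact given the whole tree. Both assume a known covariance. The paper's clinical example has to substitute estimated arm variances, and a theory for unknown arm variances is posed there as a central open problem.

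Exact selective tests are available when all observations share one unknown variance. Examples are the selective $t$-test of \citet{Fithian2014} and the clustering test of \citet{Yun2023}, which \citet{Chen2026} extend to a shared unknown covariance matrix. Such tests remove nuisance parameters by conditioning. With two unknown variances the null model is a curved exponential family, as in the Behrens--Fisher problem, and conditioning on its sufficient statistic leaves nothing to test. Without selection, exact solutions go back to \citet{Scheffe1943}, \citet{Wijsman1958} and \citet{Linnik1968}. Selection adds a further difficulty: the line along which the selection event should be intersected depends on the variance ratio. The truncation set is therefore unknown, and not only the scale.

Other routes change either the guarantee or the tree. The plug-in theory of \citet{Tibshirani2018} is asymptotic. Sample splitting \citep{Athey2016} and randomized selection \citep{Tian2018,Bakshi2024} grow the tree from less information than the full data.

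Our main result is an exact finite-sample selective pivot for the full-data tree with unknown unequal variances. It applies to any measurable selection rule. We replace the unknown line by a thin random tube inside the selection event and compute a truncated-normal pivot along the tube. An identity free of nuisance parameters expresses the error of this pivot as the mean of a small computable quantity, and a rarely used correction step cancels that error exactly. We then prove that interaction trees are stable enough for the tube to lose nothing to first order. To our knowledge, this is the first exact selective pivot for the Behrens--Fisher model after deterministic selection.

Several ingredients are classical. Producing similar tests with a differential operator is the $D$ method of \citet{Wijsman1958}. We use the equation of \citet{Stein1972} and the chi-square integration by parts of \citet{Efron1976}. Conditioning on a perturbed estimate of a nuisance parameter appears in \citet{Barber2022}. Our stability bound is in the spirit of the winner-gap bounds of \citet{Beier2006}. What is new is a construction supported inside the selection event, with a correction controlled uniformly over null values, nuisance parameters and events, together with its efficiency for trees.

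Section~\ref{sec:setup} describes the model and the tree, and Section~\ref{sec:procedure} defines the procedure. Section~\ref{sec:theory} states the results, and Section~\ref{sec:discussion} discusses their limits. The proofs are in Appendices~\ref{app:proofs} and~\ref{app:further}.

\section{Problem setup and interaction trees}\label{sec:setup}

\subsection{RCT setting}
Participant $i\le n$ has covariates $X_i\in\R^p$, treatment $A_i\in\{0,1\}$ and outcome $Y_i$. All probabilities are conditional on the design $(X,A)$. The participants are divided into known variance groups, each contained in one arm. In the main example the groups are the two arms. For $y\in\R^n$, let $y^{(k)}$ agree with $y$ on group $k$ and vanish elsewhere, and let $L_k$ be the space of such vectors.

\begin{assumption}[Gaussian sampling with unknown group variances]\label{ass:gauss}
$Y\sim N_n(\mu,\Sigma)$, where $\Sigma$ is diagonal and equals an unknown $\sigma_k^2\in(0,\infty)$ on group $k$.
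\end{assumption}

\begin{assumption}[Pure error]\label{ass:pure}
For each $k$, $\mu^{(k)}$ lies in a known subspace $M_k\subset L_k$ of codimension at least two.
\end{assumption}

The spaces $M_k$ need have no relation to the tree and may have dimension proportional to $n$. If $\mu_i$ is a function of $(X_i,A_i)$ and covariate patterns repeat, one can take the vectors that are constant on each pattern. No functional form is then assumed. Section~\ref{sec:approx} treats means that are only close to $M_k$.

\subsection{Interaction trees}\label{sec:trees}
We use the tree of \citet[Section~3.1]{Nakamura2026}. Let $B$ have rows $b(X_i)\trans$, where the fixed basis $b$ includes an intercept, and let $V$ be a positive diagonal \emph{working} covariance. Consider a region $R$ and a split with left indicator $h$, and put $C_h=[B_R,A_R,h]$. Let $r_h$ be the residual of $V_R^{-1/2}(A_R\odot h)$ after projection on the columns of $V_R^{-1/2}C_h$, extended by zero outside $R$. Eligible splits have $r_h\ne0$, and we set
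\[
u_h=r_h/\norm{r_h},\qquad \eta_h=V^{-1/2}r_h/\norm{r_h}^2,\qquad S_h=\ip{u_h}{V^{-1/2}Y}.
\]
The GLS interaction estimate is $\eta_h\trans Y$ and its target is $\eta_h\trans\mu$. Proposition~2 of \citet{Nakamura2026} gives the causal reading of this target. It also shows that $\eta_h$ sums to $\pm1$ on each treatment-by-child cell, so $\eta_h$ is nonzero on both arms.

Candidates and stopping rules depend only on the design and the region. Candidates with the same $\pm u_h$ are merged. Each nonterminal node of depth less than $D$ takes the split with the largest $S_h^2$, with ties broken by a fixed order. The grown tree $H$ is pruned to the smallest rooted subtree $P$ that maximizes $\sum_{v\in I(P)}(S_v^2-\lambda)$, where $I(P)$ is the set of internal nodes.

For fixed $V$ and $\lambda\ge0$, a \emph{cell} is the set of whitened outcomes $y=V^{-1/2}Y$ that give the same $H$, the same $P$ and the same signs of $S_v$ for $v\in I(H)$. Zero counts as positive. On a cell, $u_v$ denotes the \emph{signed} direction at $v$, so that $\ip{u_v}{y}\ge0$. We need two results of \citet{Nakamura2026}.
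\begin{enumerate}[label=(F\arabic*)]
\item (Lemma~1.) The vectors $u_v$, $v\in I(H)$, are orthonormal.
\item (Theorem~1 and Lemma~3.) Suppose that $y$ gives $(H,P)$, that $\star\in I(P)$, and that $y+xu_\star$ also grows $H$. Then $y+xu_\star$ gives $P$ if and only if
\[
(\ip{u_\star}{y}+x)^2+\ell_v(y)^2>\lambda n_v
\]
for every $v$ on the path from the root to $\star$, inclusive. Here $n_v$ counts the internal nodes of $P$ at or below $v$, and $\ell_v(y)$ is the Euclidean norm of their scores with $\star$ omitted.
\end{enumerate}

\subsection{Outcome reuse and the inferential problem}
We let the outcomes determine the weights and the penalty as well as the splits.

\begin{assumption}[Measurable selection]\label{ass:select}
The working covariance $\bar V$ and the penalty are measurable functions of $Y$, and $\bar V$ takes countably many values.
\end{assumption}

This covers variance estimates recorded to any finite precision and cross-validation with given folds. The \emph{label} consists of $\bar V$, $H$, $P$ and the signs. Fix a label, let $E\subset\R^n$ be the set of outcomes that produce it, and fix one of its retained splits. Its contrast $\eta$ is then nonrandom. Write $T=\eta\trans Y$ and $\theta=\eta\trans\mu$. Let $F^J_{a,\omega}$ be the distribution function of $N(a,\omega^2)$ truncated to $J$.

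An oracle who knew $\Sigma$ would use the exact pivot of \citet{Lee2016},
\begin{equation}\label{eq:oracle}
F^{\rm or}_{\theta_0}=F^{J_\Sigma}_{\theta_0,\omega_\Sigma}(T),\qquad
\omega_\Sigma^2=\eta\trans\Sigma\eta,\qquad
J_\Sigma=\{t:Y+\Sigma\eta\,(t-T)/\omega_\Sigma^2\in E\}.
\end{equation}
When $\bar V=\Sigma$, the penalty is fixed and the signs are dropped from $E$, this is the pivot of \citet[Theorems~2 and~3]{Nakamura2026}. We seek an exact pivot that does not use $\Sigma$ and is close to~\eqref{eq:oracle}.

\section{Proposed selective inference procedure}\label{sec:procedure}
The procedure has three stages. It draws a small perturbation that positions a tube around the data, finds the part of the tube that lies in $E$, and evaluates a truncated-normal pivot there, occasionally with a correction. The tuning constants are a radius $\delta>0$, a half-width $0<\varepsilon\le1$, and a finite partition $\mathcal Q$ of $[0,1]$ into intervals, called bins, of length at least $\beta>0$. For level $\alpha$ we require $[\alpha/2,1-\alpha/2]$ to be a union of bins.

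\subsection{Tube construction}
Number the groups on which $\eta$ is nonzero $k=1,\ldots,K$, so that $K\ge2$. Let $N_k$ be the orthogonal complement of $M_k+\R\eta^{(k)}$ in $L_k$, and let $\nu_k=\dim N_k\ge1$. Put
\[
e_k=\frac{\eta^{(k)}}{\norm{\eta^{(k)}}},\quad x_k=e_k\trans Y,\quad
R_k=\norm{P_{N_k}Y},\quad z_k=\frac{P_{N_k}Y}{R_k},\quad
z_0=Y-\sum_{k=1}^K(x_ke_k+R_kz_k),
\]
and $Z=(z_0,\ldots,z_K)$. A perturbation $(\zeta,\rho)\in\R^{K-1}\times\R^K$ defines
\begin{equation}\label{eq:anchor}
s_k^2=\frac{R_k^2}{\nu_k}\exp(-\rho_k),\quad
\omega^2=\sum_k\norm{\eta^{(k)}}^2s_k^2,\quad
c_k=\frac{\norm{\eta^{(k)}}s_k}{\omega},\quad
\tilde x_k=\frac{x_k}{s_k},\quad
w=O\trans\tilde x-\zeta.
\end{equation}
Here $c$ is a unit vector with positive entries. The columns of the $K\times(K-1)$ matrix $O$ form an orthonormal basis of $c^\perp$, chosen continuously in $c$ by Gram--Schmidt. Note that $T=\omega c\trans\tilde x$. We call $\mathcal A=(Z,s,w)$ the \emph{anchor}. It determines the map
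\begin{equation}\label{eq:tube}
y_{\mathcal A}(t,\zeta',\rho')=z_0+\sum_{k=1}^Ks_k\Bigl[\{ct/\omega+O(w+\zeta')\}_k\,e_k+\sqrt{\nu_k}\exp(\rho_k'/2)\,z_k\Bigr],
\end{equation}
and $Y=y_{\mathcal A}(T,\zeta,\rho)$. Let $\mathcal B=\{(\zeta,\rho):\norm\zeta\le\delta,\ \max_k|\rho_k|\le\varepsilon\}$ and
\[
J^*=\{t:\ y_{\mathcal A}(t,\zeta',\rho')\in\inte E\ \text{ for all }(\zeta',\rho')\in\mathcal B\}.
\]
Since $\mathcal B$ is compact, $\{(\mathcal A,t):t\in J^*\}$ is open, and the quantities below are measurable. For $t\in J^*$, let $J(t)$ be the component interval of $J^*$ containing $t$. If $T\in J^*$, the \emph{tube pivot} for the null value $\theta_0$ is
\[
F_{\theta_0}=F^{J(T)}_{\theta_0,\omega}(T).
\]

\subsection{Proposed selective tests and confidence intervals}
Let $q$ be the probability density on $\R^{K-1}$ proportional to $(1-\norm\zeta/\delta)_+$. On the real line put
\[
j(r)=\varepsilon^{-1}(1-|r|/\varepsilon)_+,\qquad j^+(r)=\exp(r)j(r),\qquad
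j_k^-=j+\frac{2}{\nu_k}j',\qquad m_k=|j^+-j|+|j_k^--j|.
\]
Derivatives are set to zero where they do not exist. For $\rho\in\R^K$ define
\begin{gather*}
\bar j=\prod_lj(\rho_l),\qquad \Pi_0=\prod_lj_l^-(\rho_l),\qquad
\Pi_k=j^+(\rho_k)\prod_{l\ne k}j_l^-(\rho_l),\\
m=\prod_l\{j(\rho_l)+m_l(\rho_l)\}-\bar j,\qquad
\Psi(\zeta,\rho)=\{3q(\zeta)+2\norm{\nabla q(\zeta)}\}\,m(\rho),\qquad
\Delta=\int\Psi.
\end{gather*}
Both $q\bar j$ and $\Psi$ vanish outside $\mathcal B$.

Fix $\theta_0$ and a Borel set $Q\subset[0,1]$ of measure $|Q|$. Write $t=\theta_0+\omega\tau$, and let $\phi$ be the standard normal density. Define $g_Q(\tau)=\ind\{F^{J(t)}_{\theta_0,\omega}(t)\in Q\}-|Q|$ if $t\in J^*$, and $g_Q(\tau)=0$ otherwise. Put
\[
f_Q(\tau)=\frac1{\phi(\tau)}\int_{-\infty}^\tau g_Q\phi,\qquad f_Q'(\tau)=g_Q(\tau)+\tau f_Q(\tau).
\]
The second function is almost everywhere the derivative of the first. From now on these functions are evaluated at $\tau=(T-\theta_0)/\omega$. The \emph{remainder} is
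\begin{equation}\label{eq:rem}
\mathcal R_Q=\sum_{k=1}^Kc_k\{c_kf_Q'\,q+f_Q\,(O\nabla q)_k\}(\Pi_k-\bar j)-\tau f_Q\,q\,(\Pi_0-\bar j).
\end{equation}
It involves no unknown parameter. Algorithm~\ref{alg} gives the full procedure, and Lemma~\ref{lem:identity} shows that its weights $p_Q$ form a probability vector.

\begin{algorithm}[ht]
\caption{Exact inference for one retained interaction with unknown variances}\label{alg}
\begin{algorithmic}[1]
\State Grow and prune the tree on all the data. Record $E$ and the contrast $\eta$ at a prespecified address. Stop if that address is not retained.
\State With probability $\beta/(\beta+\Delta)$ take the \emph{regular branch} and draw $(\zeta,\rho)$ from $q\bar j$. Otherwise take the \emph{correction branch} and draw it from $\Psi/\Delta$.
\State Compute the anchor and $J^*$. For each $\theta_0$ and $Q\in\mathcal Q$ set
\[
p_Q(\theta_0)=\begin{cases}
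|Q|,&T\notin J^*,\\
\ind\{F_{\theta_0}\in Q\},&T\in J^*,\text{ regular branch},\\
|Q|+\beta\,\mathcal R_Q/\Psi(\zeta,\rho),&T\in J^*,\text{ correction branch}.
\end{cases}
\]
\State Draw one $\Xi\sim\operatorname{Unif}(0,1)$. Let $U_{\theta_0}$ be the $\Xi$-quantile of the law that spreads mass $p_Q(\theta_0)$ uniformly over each bin $Q$.
\State \Return the $p$-value $2\min\{U_{\theta_0},1-U_{\theta_0}\}$ and $\mathcal C=\{\theta_0:\alpha/2\le U_{\theta_0}\le1-\alpha/2\}$.
\end{algorithmic}
\end{algorithm}

Call a run \emph{ordinary} if it takes the regular branch and $T\in J^*$. In an ordinary run, $U_{\theta_0}$ and $F_{\theta_0}$ lie in the same bin for every $\theta_0$. The confidence set is then the truncated-normal interval
\begin{equation}\label{eq:ordinary}
\mathcal C=\{\theta_0:\alpha/2\le F_{\theta_0}\le1-\alpha/2\}.
\end{equation}

\section{Theoretical analysis}\label{sec:theory}
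We begin with the identity behind the correction and deduce exactness. We then relax Assumption~\ref{ass:pure} and show that it cannot simply be dropped. The last part compares the procedure with the oracle.

\subsection{Exact selective tests and confidence intervals}

\begin{lemma}[An identity free of nuisance parameters]\label{lem:identity}
For every Borel set $Q\subset[0,1]$ and every $\theta_0$, we have $|\mathcal R_Q|\le\Psi\,\ind\{T\in J^*\}$. Moreover $\sum_{Q\in\mathcal Q}\mathcal R_Q=0$ and $\Delta\le\Delta_0$, where
\[
\Delta_\chi=\Bigl(3+\frac{2K}\delta\Bigr)\Bigl\{\prod_{k=1}^K\Bigl(1+0.4\,\varepsilon+\frac4{\nu_k\varepsilon}+1.1\,\chi\Bigr)-1\Bigr\}\qquad(\chi\ge0).
\]
Under Assumptions~\ref{ass:gauss} and~\ref{ass:pure}, at $\theta_0=\theta$,
\begin{equation}\label{eq:identity}
\E\int\bigl(q\,\bar j\,g_Q+\mathcal R_Q\bigr)\,d\zeta\,d\rho=0.
\end{equation}
The expectation is under the unconditional law of $Y$, with $E$ and $\eta$ held fixed.
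\end{lemma}

For fixed $K$, $\delta\le1$, $\nu=\min_k\nu_k$ and $\varepsilon=\nu^{-1/2}$, the lemma gives $\Delta=O(\nu^{-1/2}/\delta)$.

\begin{theorem}[Exact inference with unknown unequal variances]\label{thm:exact}
Under Assumptions~\ref{ass:gauss}--\ref{ass:select}, fix any label with $\Prob(Y\in E)>0$ and any of its retained splits. For every sample size, every choice of tuning constants and all values of $\mu$ and the $\sigma_k$ allowed by these assumptions,
\[
U_\theta\mid\{Y\in E\}\ \sim\ \operatorname{Unif}(0,1).
\]
Hence the test of $\theta=\theta_0$ has conditional size exactly $\alpha$, and $\mathcal C$ has conditional coverage exactly $1-\alpha$. Coverage of the selected target is also exactly $1-\alpha$ given the retained path, given the final tree, or given only that the prespecified address is retained.
\end{theorem}

\begin{remark}[Other selection rules]
The proof uses only that $E$ is a Borel set and that $\eta$ is fixed and nonzero on at least two groups. It therefore covers other selection rules and other contrasts, such as a difference of arm means within a leaf. The groups and the spaces $M_k$ may also depend on the label, provided Assumptions~\ref{ass:gauss} and~\ref{ass:pure} hold for that label.
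\end{remark}

\subsection{Approximate mean models and the need for a restriction}\label{sec:approx}

\begin{theorem}[Finite-sample validity under an approximate mean model]\label{thm:approx}
Let Assumptions~\ref{ass:gauss} and~\ref{ass:select} hold, with $\nu_k\ge1$ and $\Prob(Y\in E)>0$. Suppose that $\norm{P_{N_k}\mu}\le\chi\norm{P_{N_k}y}$ for all $k$ and all $y\in E$. Always draw $(\zeta,\rho)$ from $q\bar j$. Then, for every Borel set $Q\subset[0,1]$,
\[
\bigl|\Prob(T\in J^*,F_\theta\in Q\mid Y\in E)-|Q|\,\Prob(T\in J^*\mid Y\in E)\bigr|\le\Delta_\chi.
\]
If $\Delta_\chi<\alpha$, report~\eqref{eq:ordinary} with $\alpha-\Delta_\chi$ in place of $\alpha$ when $T\in J^*$, and report $\R$ otherwise. This interval has conditional coverage at least $1-\alpha$.
\end{theorem}

The bound does not deteriorate when the selection event is rare. To apply it, suppose that a bound $\dist(\mu^{(k)},M_k)\le b_*$ is known, for example from a Lipschitz constant. Add to the label whether $\min_kR_k\ge b_*/\chi$, and report $\R$ when this fails. Since $R_k$ is of order $\sqrt{\nu_k}$, any $b_*=o(\sqrt\nu)$ permits $\chi\to0$.

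\begin{proposition}[Exact tests need a restriction in every group]\label{prop:need}
Suppose that $M_k=L_k$ for some group with $\eta^{(k)}\ne0$. If a possibly randomized test has conditional size exactly $\alpha$ given $Y\in E$ at all parameters with $\theta=\theta_0$, then its conditional power at every parameter is at most $\alpha+\alpha/\Prob(Y\in E)$.
\end{proposition}

Thus, if the treated mean is unrestricted, an exact test on an event of probability near one has power at most about $2\alpha$, however large the interaction is. A correct model for the control prognosis does not change this.

\subsection{Equivalence with known-variance inference}
In this subsection Assumption~\ref{ass:pure} need hold only approximately.

\begin{assumption}[Regular trials]\label{ass:regular}
The numbers $p$, $D$ and $\dim b$, the bins, and constants $\pi\in(0,1)$, $\kappa\in(0,1/6]$, $C_0$ and $C_1$ are fixed.
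\begin{enumerate}[label=(\roman*)]
\item The entries of $B$ are bounded by $C_0$. The candidates at a node are threshold splits at some or all midpoints between adjacent covariate values. A candidate is eligible only if $F_h=[B_R,A_R,h,A_R\odot h]$ satisfies $\lambda_{\min}(F_h\trans F_h)\ge n/C_0$. Redundant columns of $B_R$ other than the intercept are deleted first.
\item $\norm{\sum_{i:X_i\in R}(A_i-\pi)b(X_i)}\le C_1\sqrt{n\log n}$ for every intersection $R$ of at most $D$ coordinate half-spaces.
\item The groups are the arms $a=0,1$, and $1/C_0\le\sigma_a\le C_0$. The prespecified space $M_a$ has codimension $n_a'\ge n/C_0$, and $\dist(\mu^{(a)},M_a)\le C_0n^{1/2-\kappa}$.
\item The working standard deviations are $\bar\sigma_a=(\lfloor d_a\rfloor+1)/\sqrt{n_a'}$, where $d_a=\dist(Y^{(a)},M_a)$. The penalty is any nonrandom $\lambda\ge0$, possibly depending on $n$. The tuning constants are $\delta=n^{-1/6}$ and $\varepsilon=n^{-2/3}$.
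\end{enumerate}
\end{assumption}

The eigenvalue condition is an eligibility rule that can be checked from the design. For independent Bernoulli$(\pi)$ allocation and large $C_1$, part~(ii) holds with probability at least $1-1/n$, by Hoeffding's inequality and a union bound over at most $\{2p(n+1)+1\}^D$ sets. Part~(iii) covers Lipschitz means on a bounded domain: take $M_a$ to be the step functions on a grid of about $\sqrt n$ cubes. Part~(iv) uses the residual standard deviation, rounded at the order of its standard error. Below, $c,C>0$ depend only on the fixed quantities and may change from line to line.

\begin{lemma}[Stability of growth and pruning]\label{lem:stable}
Under Assumptions~\ref{ass:gauss} and~\ref{ass:regular}, fix a working covariance $V$ that is constant on each arm, with $\Sigma/2\preceq V\preceq2\Sigma$. For $r\ge1/n$, the probability that $V^{-1/2}Y$ is within distance $r$ of a cell other than its own is at most $Cr(\log n)^{D/2+1}$.
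\end{lemma}

\begin{lemma}[Continuity of sections]\label{lem:section}
Let $\mathcal K$ be a cell and $u$ the signed direction of a retained split. For $y\in\mathcal K$, the set $I_y=\{x:y+xu\in\mathcal K\}$ is an interval. Suppose that $\mathcal K$ contains the closed ball of radius $r$ about $y$. If $y'-y\perp u$ and $\norm{y'-y}\le\varsigma^2r/2$ with $0<\varsigma<1$, then $(1-\varsigma)\inte I_y\subset I_{y'}$.
\end{lemma}

Let $F^{\rm pl}_{\theta_0}$ be the plug-in pivot, obtained from~\eqref{eq:oracle} by treating the observed $\bar V$ as both fixed and true.

\begin{theorem}[No first-order cost of unknown variances]\label{thm:oracle}
Let Assumptions~\ref{ass:gauss} and~\ref{ass:regular} hold, and run Algorithm~\ref{alg} at every retained split.
\begin{enumerate}[label=(\alph*)]
\item All runs are ordinary with probability at least $1-Cn^{-1/6}(\log n)^{D/2+2}$.
\item With probability at least $1-Cn^{-\kappa/13}(\log n)^{D/2+2}$, all runs are ordinary and satisfy
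\begin{equation}\label{eq:close}
\sup_{\theta_0\in\R}|F_{\theta_0}-F^{\rm or}_{\theta_0}|+\sup_{\theta_0\in\R}|F_{\theta_0}-F^{\rm pl}_{\theta_0}|\le\epsilon_n:=Cn^{-\kappa/13}.
\end{equation}
For large $n$, $\mathcal C$ then contains the oracle interval of coverage $1-\alpha-2\epsilon_n$ and is contained in the oracle interval of coverage $1-\alpha+2\epsilon_n$.
\item On the event in (b), consider a retained split with an eligible competitor whose left indicator differs from its own in at least one and at most $n^{1-2\kappa}$ participants. At that split, \eqref{eq:close} also holds when $F^{\rm or}$ and $F^{\rm pl}$ are defined without conditioning on signs.
\end{enumerate}
The conclusions remain true if the tree is grown with $\bar V=\Sigma$.
\end{theorem}

For a covariate without ties, an eligible adjacent midpoint is a competitor of the kind required in~(c). At such a split the last assertion gives a direct comparison with \citet{Nakamura2026}. On the same tree, our inference step recovers that paper's interval to first order without using the variances.

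\section{Discussion}\label{sec:discussion}
Exact conditional inference for a pruned interaction tree does not require a known covariance. Pure error in each variance group is enough, even when the outcomes also choose the weights and the penalty. For regular trials with a fixed penalty, the result agrees with the known-variance interval to first order. Theorem~\ref{thm:oracle} also gives a large-sample justification for freezing consistent variance estimates.

The results have limits. The errors are Gaussian. The known-variance theory allows an arbitrary mean, whereas ours restricts it; Proposition~\ref{prop:need} shows that some restriction is unavoidable for useful exact tests. The inference uses auxiliary randomness, and a run that is not ordinary can return a set that is empty, unbounded or not an interval. Our constants and exponents are not optimized, and such runs may be frequent at typical trial sizes. We report no numerical study.

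Efficiency is proved for fixed depth and nodes of size proportional to $n$, and not for cross-validated penalties. At splits without a nearby competitor, the comparison is only with the sign-conditioned oracle. Finally, matching the oracle also means matching its occasionally very long intervals \citep{Kivaranovic2021}. Smaller constants and a nonrandomized exact version are natural next problems.

\appendix
\numberwithin{equation}{section}
\numberwithin{lemma}{section}
\section{Proofs of the main results}\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:identity}}
\begin{proof}
Write $f=f_Q$ and $g=g_Q$.

\emph{Step 1: bounds on $f$.}
By the probability integral transform, $g\phi$ integrates to zero over each component of $(J^*-\theta_0)/\omega$. Hence $f$ and $f'$ vanish outside this set, and $f(\tau)=-\phi(\tau)^{-1}\int_\tau^\infty g\phi$ as well. Since $|g|\le1$, the two formulas for $f$ give
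\[
|f(\tau)|\le\frac{1}{\phi(\tau)}\int_{|\tau|}^\infty\phi\le\min\{\sqrt{\pi/2},\,1/|\tau|\}.
\]
Thus $|f|\le2$, $|\tau f|\le1$ and $|f'|\le2$, whatever $J^*$ and $\theta_0$ are. In particular $f$ is bounded and Lipschitz.

\emph{Step 2: the envelope.}
Expanding each product around $\bar j$ gives $|\Pi_k-\bar j|\le m$ for $k=0,\ldots,K$. Also $\sum_kc_k^2=1$ and $\sum_kc_k|(O\nabla q)_k|\le\norm{\nabla q}$. Step~1 now gives $|\mathcal R_Q|\le(2q+2\norm{\nabla q}+q)m=\Psi$, and $\mathcal R_Q=0$ if $T\notin J^*$. The remainder is linear in $g_Q$ and $\sum_{Q\in\mathcal Q}g_Q=0$, so the remainders sum to zero.

Direct integration gives $\int\norm{\nabla q}=K/\delta$ and $\int|j'|=2/\varepsilon$. By symmetry of $j$,
\[
\int|j^+-j|=\int j(r)\sinh|r|\,dr\le\frac{\varepsilon\sinh1}{3}\le0.4\,\varepsilon.
\]
Hence $\int m_k\le0.4\,\varepsilon+4/(\nu_k\varepsilon)$, which gives $\Delta\le\Delta_0$.

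\emph{Step 3: change of variables.}
For fixed $Y$, the map $(\rho,\zeta)\mapsto((\log s_k^2)_k,w)$ in~\eqref{eq:anchor} is a bijection that preserves Lebesgue measure. Indeed it is a reflection and translation in $\rho$ and, for each $\rho$, a reflection and translation in $\zeta$. The integrand in~\eqref{eq:identity} is dominated by $q\bar j+\Psi$. By Fubini's theorem it suffices to show that it has mean zero given $Z$ when $(s,w)$ is a \emph{constant} and
\[
\rho_k=\log\{R_k^2/(\nu_ks_k^2)\},\qquad\zeta=O\trans\tilde x-w.
\]
With $Z$, $s$ and $w$ fixed, so are $\omega$, $c$, $O$, $J^*$ and the function $f$. Within a group the covariance is a multiple of the identity, and $e_k\perp N_k$. Given $Z$, the variables $\tilde x_1,\ldots,\tilde x_K,R_1,\ldots,R_K$ are therefore independent, with $\tilde x_k\sim N(e_k\trans\mu/s_k,\sigma_k^2/s_k^2)$. Assumption~\ref{ass:pure} gives $R_k^2\sim\sigma_k^2\chi^2_{\nu_k}$. The expectations in Steps~4 and~5 refer to this law.

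\emph{Step 4: two integrations by parts.}
The log density of $\rho_k$ has derivative $(\nu_k/2)\{1-s_k^2\exp(\rho_k)/\sigma_k^2\}$. Since $j$ is Lipschitz with compact support,
\[
\frac2{\nu_k}\E j'(\rho_k)=-\E j(\rho_k)+\frac{s_k^2}{\sigma_k^2}\E j^+(\rho_k).
\]
That is, $\E j^+(\rho_k)=(\sigma_k^2/s_k^2)\,\E j_k^-(\rho_k)$. By independence,
\begin{equation}\label{eq:chi}
\E\Pi_k=(\sigma_k^2/s_k^2)\,\E\Pi_0.
\end{equation}
At $\theta_0=\theta$ we have $\tau=c\trans(\tilde x-\E\tilde x)$. The function $G(\tilde x)=f(\tau)q(O\trans\tilde x-w)$ is bounded and Lipschitz, with $\partial_kG=c_kf'q+f(O\nabla q)_k$ almost everywhere. Gaussian integration by parts gives
\begin{equation}\label{eq:stein}
\E(\tau G)=\sum_kc_k(\sigma_k^2/s_k^2)\,\E\partial_kG.
\end{equation}

\emph{Step 5: cancellation of the variances.}
Multiply~\eqref{eq:stein} by $\E\Pi_0$. Using~\eqref{eq:chi} and independence, we obtain
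\[
\E\Bigl(\sum_kc_k\,\partial_kG\;\Pi_k-\tau G\,\Pi_0\Bigr)=0.
\]
Because $c\trans O=0$, we have $\sum_kc_k\partial_kG-\tau G=(f'-\tau f)q=gq$. By~\eqref{eq:rem}, the quantity inside the expectation is therefore $q\bar jg+\mathcal R_Q$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
\begin{proof}
\emph{Step 1: the probability of a bin.}
Given $Y\in E$, the perturbation has sub-density $\beta q\bar j/(\beta+\Delta)$ on the regular branch and $\Psi/(\beta+\Delta)$ on the correction branch. On these branches $p_Q(\theta)-|Q|$ equals $g_Q$ and $\beta\mathcal R_Q/\Psi$, respectively, including when $T\notin J^*$. Since $\mathcal R_Q=0$ wherever $\Psi=0$,
\[
\Prob(U_\theta\in Q,Y\in E)-|Q|\,\Prob(Y\in E)
=\frac\beta{\beta+\Delta}\,\E\Bigl[\ind\{Y\in E\}\int(q\bar jg_Q+\mathcal R_Q)\,d\zeta\,d\rho\Bigr].
\]

\emph{Step 2: removal of the selection indicator.}
The integrand vanishes unless $(\zeta,\rho)\in\mathcal B$ and $T\in J^*$. In that case $Y=y_{\mathcal A}(T,\zeta,\rho)\in E$ by the definition of $J^*$. The indicator can thus be deleted, and~\eqref{eq:identity} shows that the right side is zero.

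\emph{Step 3: conclusions.}
Each bin has conditional probability equal to its length, and $U_\theta$ is uniform within each bin by construction. Hence $U_\theta$ is conditionally uniform, which gives the stated size and coverage. Each coarser event in the theorem is a countable disjoint union of label events. Averaging over them gives the last assertion.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:approx}}
\begin{proof}
\emph{Step 1: a modified identity.}
In the proof of Lemma~\ref{lem:identity}, only the law of $R_k$ given $Z$ changes. Its density at $r>0$ is now proportional to $r^{\nu_k-1}\exp\{-(r^2-2rz_k\trans\mu)/(2\sigma_k^2)\}$. The log density of $\rho_k$ has derivative
\[
\frac{\nu_k}2\Bigl\{1-\frac{s_k^2\exp(\rho_k)}{\sigma_k^2}\Bigl(1-\frac{z_k\trans\mu}{R_k}\Bigr)\Bigr\}.
\]
So~\eqref{eq:chi} holds with $\Pi_k$ multiplied by $1-z_k\trans\mu/R_k$, for $k\ge1$. Let $\mathcal R_Q'$ be the remainder with this change.

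\emph{Step 2: the bound.}
Wherever $\mathcal R'_Q\ne0$ we have $Y\in E$, and hence $|z_k\trans\mu|/R_k\le\chi$. Thus $|\mathcal R_Q'|\le\Psi'\ind\{Y\in E\}$, where $\Psi'$ is $\Psi$ with $m_k$ replaced by $m_k+\chi j^+$. Since $\int j^+=2(\cosh\varepsilon-1)/\varepsilon^2\le1.1$, we have $\int\Psi'\le\Delta_\chi$. Steps~3--5 of the earlier proof give~\eqref{eq:identity} for $\mathcal R'_Q$. Therefore
\[
\Bigl|\E\int q\bar jg_Q\,d\zeta\,d\rho\Bigr|\le\Delta_\chi\Prob(Y\in E).
\]
The integrand on the left vanishes unless $Y\in E$, so division by $\Prob(Y\in E)$ proves the inequality. Taking $Q$ to be the two tails of total length $\alpha-\Delta_\chi$ gives the coverage statement.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:need}}
\begin{proof}
Let $\varphi(Y)\in[0,1]$ be the rejection probability, and fix the parameters of all other groups. Write $Y^{(k)}$ in orthonormal coordinates $(x,z)$, with $x$ along $\eta^{(k)}$. Put
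\[
\psi(x,z)=\E[\{\varphi(Y)-\alpha\}\ind\{Y\in E\}\mid x,z].
\]
Then $-\alpha\le\psi\le1$, and $\psi$ does not depend on the parameters of group $k$. The null hypothesis fixes the mean of $x$ at some $x_0$ and leaves $\sigma_k$ and the mean of $z$ free. Completeness of the Gaussian location family gives, for almost every $z$ and all rational $\sigma_k>0$,
\[
\int_0^\infty\{\psi(x_0+x,z)+\psi(x_0-x,z)\}\exp\{-x^2/(2\sigma_k^2)\}\,dx=0.
\]
By continuity in $\sigma_k$ and uniqueness of Laplace transforms, the sum in braces vanishes almost everywhere. Hence $\psi\le\alpha$ almost everywhere. Integrating under any parameters of group $k$ gives $\E[\{\varphi(Y)-\alpha\}\ind\{Y\in E\}]\le\alpha$, which is the claim.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:stable}}
\begin{proof}
We may assume that $n$ is large. We push the cells apart by short translations, which change their probabilities little.

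\emph{Step 1: the translations.}
Take the vectors $\psi_u$ and the bound $W=C\sqrt{\log n}\ge1$ from Lemma~\ref{lem:node}, and put $L=2^{D+3}W$. For a cell $\mathcal K$ with trees $(H,P)$ define
\[
\psi_{\mathcal K}=\sum_{v\in I(H)}L^{D-\operatorname{depth}(v)}\psi_{u_v}+\sum_{v\in I(P)}u_v.
\]
Then $\norm{\psi_{\mathcal K}}\le W_*:=C(\log n)^{(D+1)/2}$. We claim that for distinct cells $\mathcal K,\mathcal K'$, points $y\in\mathcal K$ and $y'\in\mathcal K'$, and $t>0$,
\begin{equation}\label{eq:sep}
\norm{(y+t\psi_{\mathcal K})-(y'+t\psi_{\mathcal K'})}\ge t.
\end{equation}

\emph{Step 2: different signed grown trees.}
Choose a node of least depth $d$ at which the signed directions differ, say $u\ne u'$. Both trees reach the same region there. Put $o=(u-u')/\norm{u-u'}$. The growth rule gives $\ip oy\ge0\ge\ip o{y'}$.

Consider $\ip o{\psi_{\mathcal K}-\psi_{\mathcal K'}}$. In the first sums, shallower nodes cancel, and nodes on disjoint regions contribute zero. The chosen node contributes at least $L^{D-d}$ by Lemma~\ref{lem:node}. Its descendants and the second sums give at most $2^{D+2}$ further terms, each of norm at most $L^{D-d-1}W$. Their total is at most $L^{D-d}/2$. The inner product is therefore at least one, and~\eqref{eq:sep} follows.

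\emph{Step 3: the same signed grown tree.}
Now $P\ne P'$. Suppose that~\eqref{eq:sep} fails, and take inner products with $u_v$. By (F1),
\[
0\le\ip{u_v}y<\ip{u_v}{y'}\quad(v\in I(P)\setminus I(P')),\qquad
0\le\ip{u_v}{y'}<\ip{u_v}y\quad(v\in I(P')\setminus I(P)).
\]
The pruning objective of $P$ minus that of $P'$ is then strictly larger at $y'$ than at $y$. By optimality it is nonnegative at $y$ and nonpositive at $y'$, a contradiction.

\emph{Step 4: the probability bound.}
We may assume $rW_*\le1$. Let $\tilde Y=V^{-1/2}Y\sim N(\tilde\mu,\Gamma)$, with density $\varphi$, and note that $I/2\preceq\Gamma\preceq2I$. There are at most $n^C$ cells. By a union bound, $\tilde Y$ lies with probability at least $1-1/n$ in
\[
\mathcal G=\{y:|\ip{\Gamma^{-1}\psi_{\mathcal K}}{y-\tilde\mu}|\le CW_*\sqrt{\log n}\text{ for all }\mathcal K\}.
\]
For $y\in\mathcal G$ we have $\varphi(y)\le\exp(CrW_*\sqrt{\log n})\,\varphi(y+3r\psi_{\mathcal K})$. Let $\mathcal K^r=\{y:\dist(y,\mathcal K)\le r\}$. By~\eqref{eq:sep}, the sets $\mathcal K^r+3r\psi_{\mathcal K}$ are disjoint. If $N$ counts the cells within distance $r$ of $\tilde Y$, then
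\[
\E[N\ind\{\tilde Y\in\mathcal G\}]=\sum_{\mathcal K}\int_{\mathcal K^r\cap\mathcal G}\varphi\le\exp(CrW_*\sqrt{\log n}).
\]
Since $N\ge1$, it follows that $\Prob(N\ge2)\le\exp(CrW_*\sqrt{\log n})-1+2/n$. This gives the stated bound when the exponent is at most one. Otherwise that bound is trivial.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:section}}
\begin{proof}
\emph{Step 1: the form of the section.}
Let $\mathcal K_0\supset\mathcal K$ be the set of outcomes with the same signed grown tree. It is defined by linear inequalities, so it is convex. Put $S=\ip uy$ and $t_v(y)=\{\lambda n_v-\ell_v(y)^2\}_+^{1/2}$. If $y+xu\in\mathcal K_0$, then $S+x\ge0$. The inequality for $v$ in (F2) then holds when $S+x>t_v(y)$ and fails when $S+x<t_v(y)$. So $I_y$ is the intersection of an interval with finitely many half-lines.

\emph{Step 2: growth constraints.}
For $x\in I_y$,
\[
y'+(1-\varsigma)xu=(1-\varsigma)(y+xu)+\varsigma\{y+(y'-y)/\varsigma\}\in\mathcal K_0,
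\]
because $\norm{y'-y}/\varsigma\le r$.

\emph{Step 3: pruning constraints.}
We have $y'\in\mathcal K$ and $\ip u{y'}=S$. Fix $v$ on the path and write $\ell=\ell_v(y)$, $t=t_v(y)$, $t'=t_v(y')$ and $\gamma=\lambda n_v-\ell^2\le t^2$. Since $-r\in I_y$, we have $S-t\ge r$.

We first show that $S^2-\gamma\ge\ell r$. If $\ell<r$, then $S^2-\gamma\ge S^2-t^2\ge r^2\ge\ell r$. If $\ell\ge r$, then by (F1) a move of length $r$ reduces $\ell$ to $\ell-r$ and leaves $S$ unchanged. The new point is in $\mathcal K$, so (F2) gives $S^2+(\ell-r)^2>\lambda n_v$. Hence $S^2-\gamma>2\ell r-r^2\ge\ell r$.

By (F1), $\ell_v$ is $1$-Lipschitz, so $\ell^2-\ell_v(y')^2\le2\ell\norm{y'-y}\le\varsigma^2\ell r$. Therefore
\[
\lambda n_v-\ell_v(y')^2\le\gamma+\varsigma^2(S^2-\gamma)\le t^2+\varsigma^2(S^2-t^2)\le\{t+\varsigma(S-t)\}^2.
\]
Thus $S-t'\ge(1-\varsigma)(S-t)$. Every $x\in\inte I_y$ satisfies $x>-(S-t)$, and so $S+(1-\varsigma)x>t'$. Step~2 and (F2) at $y'$ now give $(1-\varsigma)x\in I_{y'}$.
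\end{proof}

\subsection{Proof of Theorem~\ref{thm:oracle}}
\begin{proof}
We may assume that $n$ is large. Put $\Lambda=n^{\kappa/13}$.

\emph{Step 1: a good event.}
The variable $d_a$ is a $1$-Lipschitz function of $Y$. By Gaussian concentration, $|d_a-\E d_a|\le C\sqrt{\log n}$ for both arms with probability at least $1-4/n$. This restricts $\bar V$ to a nonrandom set $\mathcal V$ of $O(\log n)$ values. Assumption~\ref{ass:regular}(iii) gives $\E d_a=\sigma_a\sqrt{n_a'}+O(n^{1/2-\kappa})$, so $\bar\sigma_a=\sigma_a+O(n^{-\kappa})$ throughout $\mathcal V$.

The law of $d_a/\sigma_a$ is a Poisson mixture of central chi laws, whose densities are bounded by an absolute constant. Hence $\Prob\{\dist(d_a,\mathbb Z)\le r\}\le Cr\sqrt{\log n}+4/n$.

For a contrast $\eta$, let $\tilde e_a$ be the unit vector along the component of $\eta^{(a)}$ orthogonal to $M_a$, or zero if that component vanishes. Then
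\begin{equation}\label{eq:pyth}
d_a^2=R_a^2+(\tilde e_a\trans Y)^2,\qquad\nu_a\in\{n_a'-1,n_a'\}.
\end{equation}
At most $n^C$ contrasts arise from $V\in\mathcal V$. With probability at least $1-1/n$, all of them satisfy $|\tilde e_a\trans Y|\le Cn^{1/2-\kappa}$.

For $r\ge1/n$, let $\Omega_r$ be the event that these two concentration bounds hold, that $\dist(d_a,\mathbb Z)>r$ for both arms, and that $V^{-1/2}Y$ is farther than $r$ from all other cells for every $V\in\mathcal V$. Lemma~\ref{lem:stable} gives
\[
\Prob(\Omega_r^c)\le Cr(\log n)^{D/2+2}.
\]
On $\Omega_r$, \eqref{eq:pyth} and $|\rho_a|\le\varepsilon$ give $s_a=\sigma_a+O(n^{-\kappa})$.

\emph{Step 2: proof of (a).}
On $\Omega_r$, changing $(\zeta',\rho')$ within $\mathcal B$ moves~\eqref{eq:tube} by at most $C(\delta+\varepsilon\sqrt n)\le Cn^{-1/6}$. Take $r$ to be a sufficiently large multiple of $n^{-1/6}$. Then every point $y_{\mathcal A}(T,\zeta',\rho')$ lies in an open ball about $Y$ on which $\bar V$ and the cell are constant. Hence $T\in J^*$. Also $\Delta_0=O(n^{-1/6})$, and there are fewer than $2^D$ retained splits. This proves (a).

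\emph{Step 3: the tube and the oracle line.}
Work on $\Omega_{1/\Lambda}$ with all runs ordinary, and fix a retained split. We may assume that its score is positive: replacing $(\eta,\theta_0)$ by $(-\eta,-\theta_0)$ turns each pivot $F$ into $1-F$. Put
\[
y=\bar V^{-1/2}Y,\qquad\bar\omega^2=\eta\trans\bar V\eta,\qquad u=\bar V^{1/2}\eta/\bar\omega,
\]
and write $t=T+\bar\omega x$. Let $\mathcal K$ be the cell of $y$. In the coordinate $x$, the plug-in truncation set is $I=I_y$, and $I\supset[-1/\Lambda,1/\Lambda]$.

The derivative of~\eqref{eq:tube} in $t$ is $\Sigma_s\eta/(\eta\trans\Sigma_s\eta)$, where $\Sigma_s$ is diagonal and equals $s_a^2$ on arm $a$. The diagonal entries of $\Sigma_s$, $\Sigma$ and $\bar V$ agree up to factors $1+O(\Lambda^{-13})$. The same is therefore true of $\omega$, $\omega_\Sigma$ and $\bar\omega$. Let $|x|\le4\Lambda^2$, and let $Y'$ be either a point $y_{\mathcal A}(t,\zeta',\rho')$ with $(\zeta',\rho')\in\mathcal B$ or the point of the oracle line at $t$. Since $n^{-1/6}\le\Lambda^{-13}$,
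\begin{equation}\label{eq:near}
\bar V^{-1/2}Y'=y+xu+\xi,\qquad\norm\xi\le C\Lambda^{-11}.
\end{equation}
From $Y$ to $Y'$, $R_a$ changes by $O(n^{-1/6})$ and $\tilde e_a\trans Y$ changes by $O(\Lambda^2)$. By~\eqref{eq:pyth}, $d_a$ changes by $O(n^{-1/6}+\Lambda^2n^{-\kappa})=O(\Lambda^{-11})$. So $Y'$ has the same working covariance as $Y$, and $Y'\in E$ if and only if $y+xu+\xi\in\mathcal K$. After enlarging $C$, these statements also hold in a neighbourhood of $Y'$.

\emph{Step 4: proof of (b).}
Write $\xi=\xi_1u+\xi_\perp$ with $\xi_\perp\perp u$, and put $y'=y+\xi_\perp$. Apply Lemma~\ref{lem:section} to $(y,y')$ and to $(y',y)$, with $r=1/(2\Lambda)$ and $\varsigma=C\Lambda^{-5}$. This gives
\[
(1-\varsigma)\inte I\subset I_{y'},\qquad(1-\varsigma)\inte I_{y'}\subset I.
\]
The point~\eqref{eq:near} lies in $\mathcal K$ exactly when $x+\xi_1\in I_{y'}$. Now let $|x|\le4\Lambda^2$ be farther than $C\Lambda^{-3}$ from the endpoints of $I$. If $x\in I$, every $Y'$ at this $x$ lies in $\inte E$. If $x\notin I$, none lies in $E$. The values $x$ of the first kind form an interval containing zero, so they correspond to points of the single component $J(T)$.

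Thus, in the coordinate $x$ and within $[-4\Lambda^2,4\Lambda^2]$, both $J(T)$ and $J_\Sigma$ differ from $I$ only within $C\Lambda^{-3}$ of its endpoints. By Lemma~\ref{lem:compare}, both $F_{\theta_0}$ and $F^{\rm or}_{\theta_0}$ are within $C/\Lambda$ of $F^{\rm pl}_{\theta_0}$, uniformly in $\theta_0$. This proves~\eqref{eq:close}. The inclusions of intervals follow from~\eqref{eq:ordinary}.

\emph{Step 5: proof of (c).}
Lemma~\ref{lem:compare} imposes no condition outside $|x|\le4\Lambda^2$. It therefore suffices to show that a point $y''=y+xu+\xi$ as in~\eqref{eq:near} has the same signs as $y$ whenever it grows the same tree. For $v$ other than the target, (F1) gives $\ip{u_v}{y''}\ge1/\Lambda-\norm\xi>0$.

For the target, Lemma~\ref{lem:node} provides a signed competing direction $u'$ with $0<\norm{u-u'}\le Cn^{-\kappa}$. Put $o=(u-u')/\norm{u-u'}$. The ball of radius $1/\Lambda$ about $y$ lies in $\mathcal K$, so $\ip oy\ge1/\Lambda$. Also $\ip ou=\norm{u-u'}/2$. Hence $\ip o{y''}\ge1/\Lambda-C\Lambda^{-11}>0$, that is, $\ip{u'}{y''}<\ip u{y''}$. If $\ip u{y''}\le0$, the competitor would have a strictly larger squared score, and the tree would differ. So the sign of the target is unchanged too.

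Finally, if $\bar V=\Sigma$, the same proof applies with $\mathcal V=\{\Sigma\}$.
\end{proof}

\section{Further structural results}\label{app:further}

\subsection{Geometry of the candidate directions}
Adjacent midpoints give directions only about $n^{-1/2}$ apart. The next lemma separates all candidates by vectors of logarithmic length.

\begin{lemma}\label{lem:node}
In the setting of Lemma~\ref{lem:stable}, let $n$ be large and fix a feasible node. Let $\mathcal H$ consist of its eligible left indicators and their complements, so that $\{u_h:h\in\mathcal H\}$ is its set of signed directions. If $h,h'\in\mathcal H$ differ in $k$ participants, then
\begin{equation}\label{eq:dist}
ck/n\le\norm{u_h-u_{h'}}^2\le Ck/n.
\end{equation}
There are vectors $\psi_u$ supported on the node, with $\norm{\psi_u}\le C\sqrt{\log n}$, such that $\ip{\psi_u-\psi_{u'}}{u-u'}\ge\norm{u-u'}$ for all signed directions $u,u'$.
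\end{lemma}

\begin{proof}
All vectors are restricted to the node. Complementing $h$ leaves the span of $C_h$ unchanged and replaces $A\odot h$ by $A-A\odot h$. Hence $u_{1-h}=-u_h$. It also multiplies $F_h$ on the right by a fixed invertible matrix. So the eigenvalues of $G_h=n^{-1}F_h\trans V^{-1}F_h$ lie in $[c,C]$ for all $h\in\mathcal H$. In particular the mean $\bar h$ of $h$ over the node lies in $[c,1-c]$.

\emph{Step 1: the signs of the coordinates.}
Let $W_a$ be the value of $V^{-1}$ on arm $a$, and put $\bar W=\pi W_1+(1-\pi)W_0$ and $\bar\pi=\pi W_1/\bar W$. Then $W_{A_i}(A_i-\bar\pi)=(W_0W_1/\bar W)(A_i-\pi)$. The vector $v^0$ with entries $(A_i-\bar\pi)(h_i-\bar h)$ differs from $A\odot h$ by an element of the span of $C_h$. The entries of $C_h\trans V^{-1}v^0$ are $W_0W_1/\bar W$ times
\[
\sum_i(A_i-\pi)(h_i-\bar h)b(X_i),\qquad
(1-\pi)\sum_i(A_i-\pi)(h_i-\bar h),\qquad
(1-\bar h)\sum_i(A_i-\pi)h_i.
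\]
The middle expression uses $A_i(A_i-\pi)=(1-\pi)A_i$ and $\sum_i(h_i-\bar h)=0$. Assumption~\ref{ass:regular}(ii), applied to the node and its children, makes each entry $O(\sqrt{n\log n})$. The weighted regression coefficients of $v^0$ on $C_h$ are therefore $O(\sqrt{\log n/n})$. Hence $r_h=V^{-1/2}v^0+O(\sqrt{\log n/n})$ in every coordinate, and for large $n$
\begin{equation}\label{eq:sign}
c/\sqrt n\le(2A_i-1)(2h_i-1)\,u_h(i)\le C/\sqrt n
\end{equation}
for every participant $i$ in the node.

\emph{Step 2: participants on the same side.}
Let $e$ be the last coordinate vector. The Frisch--Waugh formula gives
\[
u_h=V^{-1/2}F_hG_h^{-1}e\big/\sqrt{n\,e\trans G_h^{-1}e}.
\]
If $h$ and $h'$ differ in $k$ participants, then $\norm{G_h-G_{h'}}\le Ck/n$. The $i$th rows of $F_h$ and $F_{h'}$ agree when $h_i=h_i'$. Thus
\begin{equation}\label{eq:same}
|u_h(i)-u_{h'}(i)|\le Ck/n^{3/2}\qquad\text{when }h_i=h_i'.
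\end{equation}
Together with~\eqref{eq:sign}, this proves~\eqref{eq:dist}.

\emph{Step 3: preliminary vectors.}
Let $\varrho_h(i)$ be the least Hamming distance from $h$ to an $h'\in\mathcal H$ with $h_i'\ne h_i$. Such an $h'$ exists because $1-h\in\mathcal H$. Set
\[
\psi_h^0(i)=(2A_i-1)(2h_i-1)\,\varrho_h(i)^{-1/2}.
\]
The family $\mathcal H$ is a union of $2p$ chains under inclusion. Within a chain, the members at distance at most $k$ from $h$ lie between the smallest and the largest such member. Any participant at which one of them differs from $h$ is a participant at which one of these two extremes does. Therefore $\#\{i:\varrho_h(i)\le k\}\le4pk$. The $l$th smallest value of $\varrho_h$ is thus at least $l/(4p)$, and
\[
\norm{\psi_h^0}^2\le4p(1+\log n)=:W_\circ^2.
\]

\emph{Step 4: separation.}
Let $h$ and $h'$ differ in $k\ge1$ participants. At each of them, $\psi_h^0-\psi_{h'}^0$ and $u_h-u_{h'}$ have the same sign. Their absolute values are at least $2/\sqrt k$ and $c/\sqrt n$, respectively. On the other participants, $u_h-u_{h'}$ has norm at most $Ck/n$ by~\eqref{eq:same}. Using~\eqref{eq:dist}, we obtain constants $c_2,C_2>0$ with
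\[
\ip{\psi_h^0-\psi_{h'}^0}{u_h-u_{h'}}\ge c\sqrt{k/n}-CW_\circ k/n
\ge c_2\norm{u_h-u_{h'}}-C_2W_\circ\norm{u_h-u_{h'}}^2.
\]
The vectors $\psi_{u_h}=(\psi_h^0+C_2W_\circ u_h)/c_2$ have the required properties.
\end{proof}

\subsection{Perturbation of a truncated normal distribution}

\begin{lemma}\label{lem:compare}
Fix $C_3$ and let $\Lambda$ be large. Let $I\supset[-1/\Lambda,1/\Lambda]$ be an interval. Let $J$ be a Borel set such that every point of $(I\triangle J)\cap[-4\Lambda^2,4\Lambda^2]$ is within $C_3\Lambda^{-3}$ of an endpoint of $I$. If $|s-1|\le C_3\Lambda^{-5}$, then
\[
\sup_{a\in\R}\bigl|F^J_{a,s}(0)-F^I_{a,1}(0)\bigr|\le C/\Lambda,
\]
where $C$ depends only on $C_3$.
\end{lemma}

\begin{proof}
\emph{Step 1: moderate means.}
Let $|a|\le\Lambda^2$ and $g(x)=\exp(ax-x^2/2)$. The two densities are proportional to $\ind_Jg^{1/s^2}$ and $\ind_Ig$. Integrating on the side of zero where $ax\ge0$ gives $\int_Ig\ge c/\Lambda$.

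For $|x|>4\Lambda^2$ we have $g(x)\le\exp(-x^2/4)$, so both functions have mass $O(\exp(-\Lambda^4))$ there. For $|x|\le4\Lambda^2$ we have $|\log g|\le12\Lambda^4$, so $g^{1/s^2}=g\{1+O(1/\Lambda)\}$.

Let $x_0$ be an endpoint of $I$ with $|x_0|\le4\Lambda^2+1$. Within distance one of $x_0$, $|(\log g)'|\le7\Lambda^2$. The mass of $g$ within $C_3\Lambda^{-3}$ of $x_0$ is thus at most $C\Lambda^{-3}g(x_0)$. The interval $I$ contains an interval of length $\Lambda^{-2}$ next to $x_0$, which has mass at least $c\Lambda^{-2}g(x_0)$. Altogether,
\[
\int\bigl|\ind_Jg^{1/s^2}-\ind_Ig\bigr|\le\frac C\Lambda\int_Ig,
\]
which proves the bound for $|a|\le\Lambda^2$.

\emph{Step 2: extreme means.}
At $a=\Lambda^2$,
\[
F^I_{a,1}(0)\le\frac{\int_{-\infty}^0\exp(ax)\,dx}{\int_0^{1/\Lambda}\exp(ax-1/2)\,dx}=\frac{\exp(1/2)}{\exp(\Lambda)-1}.
\]
By Step~1, $F^J_{a,s}(0)\le C/\Lambda$ at the same $a$. Truncated normal families have monotone likelihood ratio, so both distribution functions are nonincreasing in $a$. They are therefore at most $C/\Lambda$ for all $a\ge\Lambda^2$. By symmetry, both are at least $1-C/\Lambda$ for $a\le-\Lambda^2$.
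\end{proof}

\end{document}
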